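\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hbeta}{\hat{\beta}}
\newcommand{\veps}{\varepsilon}
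\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dil}{dil}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Nonlinear Gaussian Correlation Inequality\\ with Applications in Group Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To bound the sampling distributions of penalized estimators, we extend the Gaussian correlation inequality from linear maps to contractions. Let $Z$ be a standard normal vector and $\gamma$ the standard Gaussian measure. For odd $1$-Lipschitz maps $F_j$ and closed symmetric convex sets $C_j$, we prove that
$\Prob\{F_j(Z)\in C_j\text{ for all }j\}\ge\prod_j\gamma(C_j)$.
For $1$-Lipschitz maps that need not be odd, and closed convex sets with Gaussian barycenter at the origin, the same bound holds after the sets are translated by suitable nonrandom vectors. Royen's theorem and Anderson's covariance comparison are linear special cases, and neither is used in the proof, which deforms a sphere of Gaussian kernels and applies the Borsuk--Ulam theorem. We deduce finite-sample bounds for the block Lasso and its subgradient under normal errors and an arbitrary fixed design. For example, under the complete null hypothesis, adding groups of predictors to a model never increases the probability of selecting at least one of the original groups.
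\end{abstract}

\section{Introduction}

Tests and confidence regions for high-dimensional regression are usually built from estimators that are nonlinear in the response. Their distributions can be approximated by a normal law under sparsity and design conditions \citep{ZZ14,vdG14,MZ16}, or for Gaussian random designs \citep{BZ23,CMW23}. For a fixed design and a finite sample, they can be simulated by estimator augmentation \citep{Zhou14,ZM17}. For linear estimators there is a further tool, the classical Gaussian comparison inequalities, which bound simultaneous probabilities at every level without approximation or simulation. This article extends that tool to nonlinear estimators.

\subsection{Group inference}

Consider the linear model
\begin{equation}\label{eq:model}
y=X\beta_0+\veps,\qquad \veps\sim\mathcal N_n(0,\sigma^2\Id_n),
\end{equation}
with a fixed design $X\in\R^{n\times p}$ whose columns are split into groups $X_{(1)},\ldots,X_{(J)}$. Given $\alpha\in[1,\infty]$, $\lambda>0$ and weights $w_j>0$, the block Lasso is
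\begin{equation}\label{eq:lasso}
\hbeta\in\argmin_{\beta\in\R^p}\Big\{\frac1{2n}\|y-X\beta\|^2+\lambda\sum_{j=1}^Jw_j\|\beta_{(j)}\|_\alpha\Big\}.
\end{equation}
\citet{ZM17} found the joint density of $\hbeta$ and the subgradient $S$ of the penalty, and used it to estimate very small p-values by importance sampling. The probabilities of interest have the form
\begin{equation}\label{eq:target}
\Prob\{F_j(Z)\in C_j\text{ for all }j\},\qquad Z=\veps/\sigma,
\end{equation}
where $F_j$ is a statistic attached to group $j$ and $C_j$ is a convex acceptance region. The density lives on a union of curved manifolds, so it is hard to read a bound on \eqref{eq:target} from it. The optimality conditions behind the density, however, show that the relevant maps $F_j$ are often contractions. We ask what this property alone implies.

For linear contractions the answer is known. \citet{And55} showed that reducing the covariance of a centered normal vector increases the probability of every symmetric convex set. \citet{Sid67} and \citet{Kha67} showed that independent coordinates are least favorable for symmetric rectangles. \citet{Roy14} proved the Gaussian correlation inequality $\gamma(C_1\cap C_2)\ge\gamma(C_1)\gamma(C_2)$ for all symmetric convex sets, and \citet{NT25} extended it to convex sets with Gaussian barycenter at the origin. These results do not apply to nonlinear maps, because $F_j^{-1}(C_j)$ need not be convex or even connected.

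Less is known for nonlinear contractions. Concentration and moment comparisons \citep{Pis86} apply to them, but lose constants. If there is one map and the set is a Euclidean ball, a sharp bound follows from the waist theorem of \citet{Gro03}; see \citet{Kla17}, and \citet{AK20} for odd maps. We know of no earlier sharp bound for a general convex set, or for several scalar maps considered jointly.

\subsection{Contributions of this work}

We prove that \eqref{eq:target} is at least $\prod_j\gamma(C_j)$ whenever each $F_j$ is an odd contraction and each $C_j$ is closed, symmetric and convex (Theorem~\ref{thm:main}). No relation between the maps is assumed, and the dimensions are arbitrary. Orthogonal projections onto mutually orthogonal subspaces give equality. Without oddness, the bound holds for suitable translates of the sets, and symmetry of the sets can be relaxed to a barycenter condition. Theorem~\ref{thm:fun} covers all Lipschitz maps by means of a Jacobian factor. Section~\ref{sec:app} applies these results to the block Lasso and its de-biased version.

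The proof draws on several earlier ideas. Multiplying a log-concave density by Gaussian factors that are normalized by its current covariance is the stochastic localization of \citet{Eld13}. \citet{Kla18} used localization to keep a center on a complex analytic set. The use of the Borsuk--Ulam theorem for a Gaussian inequality goes back to \citet{Gro03}. Our eigenvalue count resembles the monotonicity formula of \citet{Hui90} and the Harnack estimate of \citet{Ham93}, and our general position step is borrowed from Morse index estimates in min-max theory \citep{LS88}. The new ingredient is a deterministic localization, run on a whole sphere of kernels at once and normalized so that a general log-concave function behaves, to second order, like a Gaussian one.

We use the following notation. Put $\N_J=\{1,\ldots,J\}$. The Euclidean and operator norms are both written $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. A \emph{contraction} is a $1$-Lipschitz map. The unit sphere of $\R^{m+1}$ is $\Sph^m$. We write $\gamma$ for the standard Gaussian measure in any dimension, $\phi_n(\bullet;s)$ for the density of $\mathcal N_n(0,s\Id_n)$, and $Z$ for a standard normal vector in $\R^n$. A bounded function $g\ge0$ is \emph{centered} if $\int w\,g(w)\,d\gamma(w)=0$, and a set is centered if its indicator is. Symmetric sets, those with $C=-C$, are centered.

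\section{The Basic Idea}\label{sec:basic}

We first explain how contractions arise from the block Lasso. We then state the inequality and outline its proof.

\subsection{The KKT conditions}

Let $\alpha^*$ be the exponent conjugate to $\alpha$, let $\Psi=X^\T X/n$, and let $W$ be the diagonal matrix with entries $w_j$ on group $j$. The Karush--Kuhn--Tucker (KKT) conditions for \eqref{eq:lasso} are
\begin{equation}\label{eq:kkt}
\Psi\hbeta+\lambda WS=X^\T y/n,\qquad \|S_{(j)}\|_{\alpha^*}\le1,\qquad S_{(j)}^\T\hbeta_{(j)}=\|\hbeta_{(j)}\|_\alpha .
\end{equation}
The next fact is standard.

\begin{lemma}\label{lm:kkt}
For every solution $\hbeta$, the residual $R(y)=y-X\hbeta$ is the Euclidean projection of $y$ onto
$\cK=\{r\in\R^n:\|X_{(j)}^\T r\|_{\alpha^*}\le n\lambda w_j\text{ for all }j\}$.
Hence $R(y)$ and $X\hbeta$ are odd contractions as functions of $y$.
\end{lemma}

\begin{proof}
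By \eqref{eq:kkt}, $X^\T R=n\lambda WS$, so $R\in\cK$. For $r\in\cK$, H\"older's inequality gives
$(y-R)^\T(r-R)=\sum_j\{\hbeta_{(j)}^\T X_{(j)}^\T r-n\lambda w_j\|\hbeta_{(j)}\|_\alpha\}\le0$.
This characterizes the projection. A projection onto a closed convex set and the identity minus that projection are both contractions. They are odd because $\cK$ is symmetric.
\end{proof}

\subsection{The inequality}

\begin{theorem}\label{thm:main}
For $j\in\N_J$, let $F_j:\R^n\to\R^{m_j}$ be a contraction and let $C_j\subset\R^{m_j}$ be closed, convex and centered. Suppose that $\pi=\prod_j\gamma(C_j)>0$.
\begin{enumerate}[label=(\alph*)]
\item If every $F_j$ is odd and every $C_j$ is symmetric, then
\[
\Prob\{F_j(Z)\in C_j\text{ for all }j\}\ge\pi .
\]
\item In general, there are nonrandom vectors $c_j$, depending on the maps and the sets, such that
\[
\Prob\{F_j(Z)\in c_j+C_j\text{ for all }j\}\ge\pi,\qquad \max_j\|c_j-\E F_j(Z)\|\le\sqrt{2\log(1/\pi)} .
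\]
\end{enumerate}
\end{theorem}

We derive this from a functional version. For a matrix $B$, let $\dil(B)$ be the product of those singular values of $B$ that exceed one, an empty product being one. For Lipschitz maps $F_j$ with Jacobian matrices $\nabla F_j$, put
\[
\cD(z)=\prod_{j=1}^J\dil(\nabla F_j(z)).
\]
This function is defined almost everywhere and bounded, and it equals one for contractions. Write $m=\sum_jm_j$ and $F=(F_1,\ldots,F_J):\R^n\to\R^m$. The blocks of $w\in\R^m$ are denoted by $w_{(j)}\in\R^{m_j}$.

\begin{theorem}\label{thm:fun}
Let the $F_j$ be Lipschitz, and let $g_j:\R^{m_j}\to[0,1]$ be upper semicontinuous, log-concave and centered. Put $g(w)=\prod_jg_j(w_{(j)})$ and suppose that $\pi=\int g\,d\gamma>0$.
\begin{enumerate}[label=(\alph*)]
\item If $F$ is odd and $g$ is even, then $\E[\cD(Z)\,g(F(Z))]\ge\pi$.
\item In general, there is $c\in\R^m$ such that
\begin{equation}\label{eq:I}
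I(c,\theta):=\E\big[\cD(Z)\,g(F(Z)-c)\,e^{\theta^\T(F(Z)-c)}\big]\ge\pi\qquad\text{for all }\theta\in\R^m .
\end{equation}
\end{enumerate}
\end{theorem}

The ratio of the two sides in (a) is the integral of a kernel over the graph of $F$. We regard this kernel as one member of a family whose members have different centers and precisions. If the ratio were below one, three steps would lead to a contradiction.
\begin{enumerate}
\item Whenever sharpening the kernel raises the integral, there are $m+1$ directions in which shifting the kernel lowers it to second order.
\item An $m$-dimensional family of kernels therefore has room to avoid any increase. It can be sharpened continuously, as far as we like, with all integrals staying below one.
\item By the Borsuk--Ulam theorem, some member of an antipodally symmetric family indexed by $\Sph^m$ is centered on the graph. If this kernel is sharp enough, it sees $F$ as linear and $g$ as Gaussian. A determinant inequality then shows that its integral is at least $1-o(1)$.
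\end{enumerate}

\section{Deformation of Gaussian Kernels}\label{sec:deform}

This section carries out the three steps. Longer calculations are deferred to Appendix~\ref{app:A}. Sections~\ref{sec:state}--\ref{sec:global} use the following assumption, which is removed in Appendix~\ref{app:approx}.

\begin{assumption}\label{as:reg}
The map $F$ is $C^2$ with bounded first and second derivatives. Moreover, $g=e^{-V}$, where $V(w)=\sum_jV_j(w_{(j)})$ is $C^2$ and $a_0\Id\preceq\nabla^2V\preceq a_1\Id$ for constants $0<a_0\le a_1$.
\end{assumption}

\subsection{State space}\label{sec:state}

\begin{definition}
A \emph{state} is a tuple $\omega=(\rho,Q,c,x,\theta)$. Here $\rho\ge1$ is called the precision, $x\in\R^n$, $c,\theta\in\R^m$, and $Q$ is a symmetric block diagonal matrix with blocks of sizes $m_1,\ldots,m_J$ such that $0\preceq Q\preceq a_1(\rho-1)\Id$. The reflected state is $\bar\omega=(\rho,Q,-c,-x,-\theta)$.
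\end{definition}

Given a state, define
\begin{equation}\label{eq:hL}
h(w)=g(w-c)\exp\{-\tfrac12w^\T Qw+\theta^\T w\},\qquad L(\nu)=\log\int h(w)\,\phi_m(w-\nu;1/\rho)\,dw .
\end{equation}

\begin{lemma}\label{lm:center}
We have $\nabla^2L\preceq-\frac{a_0}{1+a_0}\Id$, so $L$ has a unique maximizer $\mu=\mu(\omega)$. With $\ell=L(\mu)$, the function
\[
\eta(w)=e^{-\ell}h(w)\,\phi_m(w-\mu;1/\rho)
\]
is a probability density with mean $\mu$. If $\Sigma$ is its covariance matrix, then $\Lambda=\Sigma^{-1}-\rho\Id$ is block diagonal and
\begin{equation}\label{eq:Lambda}
Q+a_0\Id\preceq\Lambda\preceq Q+a_1\Id .
\end{equation}
\end{lemma}

The kernel of the state and its standardized coordinates on $\R^n\times\R^m$ are
\[
K_\omega(z,w)=e^{-\ell}h(w)\,\phi_n(z-x;1/\rho),\qquad
\zeta(z,w)=\big(\rho^{1/2}(z-x),\ \Lambda^{1/2}(w-\mu)\big)\in\R^{n+m}.
\]
We call $(x,\mu)$ the center of the kernel. For a function $f$ of $\zeta$, let
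\[
\cI_\omega[f]=\int_{\R^n}f\big(\zeta(z,F(z))\big)\,K_\omega(z,F(z))\,\cD(z)\,dz,
\]
and define
\begin{equation}\label{eq:moments}
\Phi=\cI_\omega[1],\qquad \xi=\cI_\omega[\zeta],\qquad H=\cI_\omega[\zeta\zeta^\T-\Id],\qquad d=\tfrac12\cI_\omega[n-\|\zeta\|^2].
\end{equation}
The implicit function theorem and differentiation under the integral sign show that $\mu$, $\ell$, $\Lambda$ and the quantities in \eqref{eq:moments} are $C^1$ functions of the state. They are therefore Lipschitz on compact sets of states.

If $g$ is even, the state $\omega_\circ=(1,0,0,0,0)$ has $\mu=0$ and
\begin{equation}\label{eq:start}
\Phi(\omega_\circ)=\E[\cD(Z)g(F(Z))]\Big/\int g\,d\gamma .
\end{equation}
If in addition $F$ is odd, then reflecting a state changes the signs of $\mu$ and $\xi$ and leaves $\Lambda$, $\Phi$, $H$ and $d$ unchanged.

\subsection{A local move}

For $t\ge0$ and $v=(v_1,v_2)\in\R^n\times\R^m$, define
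\begin{equation}\label{eq:move}
\omega[t,v]=\Big((1+t)\rho,\ \ Q+t\Lambda,\ \ c,\ \ x+\frac{v_1}{(1+t)\rho^{1/2}},\ \ \theta+t\Lambda\mu+\Lambda^{1/2}v_2\Big).
\end{equation}
This is again a state, since \eqref{eq:Lambda} gives
$0\preceq Q+t\Lambda\preceq(1+t)Q+ta_1\Id\preceq a_1\{(1+t)\rho-1\}\Id$.
Up to normalization, the move multiplies the kernel by $\exp(v^\T\zeta-t\|\zeta\|^2/2)$. Thus $t$ sharpens the kernel and $v$ shifts it.

\begin{lemma}\label{lm:expand}
Fix $\rho_*>1$. There is $M<\infty$ such that, for all states with $\rho\le\rho_*$ and all $0<\delta\le1$, $0\le t\le\delta^2$ and $\|v\|\le\delta$,
\begin{gather}
\big|\Phi(\omega[t,v])-\Phi(\omega)-\xi^\T v-\tfrac12v^\T Hv-td\big|\le M\delta^3,\label{eq:expand}\\
\|\mu(\omega[t,0])-\mu(\omega)\|\le Mt,\label{eq:drift}\\
|d|\le M\int\exp\big\{-\tfrac14\|z-x\|^2-\tfrac{a_0}8\|F(z)-\mu\|^2\big\}\,dz .\label{eq:far}
\end{gather}
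Here $\xi$, $H$ and $d$ are evaluated at $\omega$.
\end{lemma}

The coefficients of $t$ and $v$ in \eqref{eq:expand} are linked as follows.

\begin{lemma}\label{lm:count}
At every state, $H$ has at least $m+1$ eigenvalues that do not exceed $-2d/n$.
\end{lemma}

\begin{proof}
Let $h_1\le\cdots\le h_{n+m}$ be the eigenvalues. By \eqref{eq:moments}, $H\succeq-\Phi\Id$ and $\tr H+m\Phi=-2d$. Hence
\[
-2d=\sum_{i\le m}(h_i+\Phi)+\sum_{i>m}h_i\ge nh_{m+1}.\qedhere
\]
\end{proof}

\begin{remark}
The normalization of $h$ by the \emph{maximum} of its Gaussian smoothing is what makes these two lemmas work. It causes the same matrix $\Lambda$ to govern both sharpening and shifting, although $g$ is not Gaussian. Log-concavity makes $\Lambda$ positive definite.
\end{remark}

\subsection{From local moves to the inequality}\label{sec:global}

Let $\cM$ be either $\Sph^m$ or the hemisphere $\{u\in\Sph^m:u_{m+1}\ge0\}$. A \emph{family} is a Lipschitz map from $\cM$ to the set of states. A family on $\Sph^m$ is \emph{antipodal} if $\omega(-u)=\overline{\omega(u)}$ for all $u$.

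\begin{lemma}\label{lm:deform}
Fix $\rho_*>1$ and $\epsilon>0$, and let $\omega_0$ be a family with precision one. For all large $N$, with $t=\rho_*^{1/N}-1$, there are families
$\omega_{i+1}(u)=\omega_i(u)[t,v_i(u)]$, $0\le i<N$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\Phi(\omega_N(u))\le\Phi(\omega_0(u))+3\epsilon\log\rho_*$ for all $u\in\cM$.
\item $v_i(u)=0$ whenever $d(\omega_i(u))\le\epsilon$.
\item If $F$ is odd, $g$ is even and $\omega_0$ is antipodal, then $\omega_N$ is antipodal.
\end{enumerate}
\end{lemma}

The final family $\omega_N$ has precision $\rho_*$. The next lemma describes sharp kernels that are centered on the graph of $F$.

\begin{lemma}\label{lm:end}
For every $\Delta>0$ there is $\rho_*>1$ such that $\Phi(\omega)\ge1-\Delta$ for every state with precision $\rho_*$ and $\mu=F(x)$.
\end{lemma}

\begin{proposition}\label{prop:reg}
Suppose that Assumption~\ref{as:reg} holds.
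\begin{enumerate}[label=(\alph*)]
\item If $F$ is odd and $g$ is even, then $\E[\cD(Z)g(F(Z))]\ge\int g\,d\gamma$.
\item If $\int g(w)e^{\theta^\T w}d\gamma(w)\ge\pi_0>0$ for all $\theta$, then there is $c$ such that $I(c,\theta)\ge\pi_0$ for all $\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (a)]
If the claim fails, then by \eqref{eq:start} we have $\Phi(\omega_\circ)=1-3\Delta$ for some $\Delta>0$. Take $\rho_*$ from Lemma~\ref{lm:end} and put $\epsilon=\Delta/(3\log\rho_*)$. The constant family $\omega_\circ$ on $\Sph^m$ is antipodal. Lemma~\ref{lm:deform} turns it into an antipodal family of precision $\rho_*$ on which $\Phi\le1-2\Delta$. Let $(x(u),\mu(u))$ be its centers. The map
\[
u\longmapsto\mu(u)-F(x(u))
\]
from $\Sph^m$ to $\R^m$ is continuous and odd, so it has a zero by the Borsuk--Ulam theorem. At that zero, Lemma~\ref{lm:end} gives $\Phi\ge1-\Delta$, a contradiction.
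\end{proof}

Part (b) uses the hemisphere and Brouwer's theorem; see Appendix~\ref{app:b}. Theorems~\ref{thm:fun} and~\ref{thm:main} are deduced in Appendices~\ref{app:approx} and~\ref{app:main}.

\subsection{Examples}

\begin{example}[Linear maps]
Theorem~\ref{thm:main}(a) with $J=1$ and $F_1$ linear is Anderson's covariance comparison. With unit linear forms it is the inequality of \v Sid\'ak and Khatri, and with every $F_j$ equal to the identity it is Royen's theorem.

The centered version due to \citet{NT25} follows from \eqref{eq:I}. Let every $F_j$ be the identity and $g_j$ the indicator of a centered closed convex set $C_j$. Take $\theta_{(i)}=-\theta_{(j)}=\tau$, with the other blocks zero. Then $I(c,\theta)\le\exp\{\tau^\T(c_{(j)}-c_{(i)})\}$. As $\tau$ is arbitrary, all blocks of $c$ equal a common vector $\bar c$. Now take $\theta_{(1)}=\bar c$, with the other blocks zero, to get
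$e^{-\|\bar c\|^2/2}\gamma(\bigcap_jC_j)\ge\prod_j\gamma(C_j)$.
\end{example}

\begin{example}[The factors cannot be the true marginals]
On $\R^2$, let $F_1(z)=\operatorname{sgn}(z_1)\min(|z_1|,|z_2|)$ if $z_1z_2>0$, and $F_1(z)=0$ otherwise. Put $F_2(z)=F_1(z_1,-z_2)$. Both maps are odd contractions. Each vanishes with probability $1/2$, but they vanish together with probability zero. Thus, for short intervals $C_j$, the factors $\gamma(C_j)$ in Theorem~\ref{thm:main} cannot be replaced by $\Prob\{F_j(Z)\in C_j\}$.
\end{example}

\begin{example}[The translation cannot always be the mean]
On $\R$, let $F(z)=\max(z,0)$. Its mean is positive, and the density of $F(Z)$ there is smaller than $\phi_1(0;1)$. So $\Prob\{|F(Z)-\E F(Z)|\le t\}<\gamma([-t,t])$ for small $t>0$.
\end{example}

\section{Applications in Statistical Inference}\label{sec:app}

We return to model \eqref{eq:model}, with $\lambda$ nonrandom. Sections~\ref{sec:null} and~\ref{sec:score} place no condition on $X$, $n$ or $p$, and do not require the solution of \eqref{eq:lasso} to be unique. Proofs are in Appendix~\ref{app:cor}.

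\subsection{The complete null hypothesis}\label{sec:null}

When $\beta_0=0$, the KKT conditions split the normal vector $U=X^\T\veps/n$ as $\Psi\hbeta+\lambda WS$. The two parts are jointly at least as concentrated as two independent copies of $U$, in the following sense.

\begin{corollary}\label{cor:null}
Suppose that $\beta_0=0$. For all closed symmetric convex sets $C,C'\subset\R^p$,
\begin{equation}\label{eq:aug}
\Prob(\Psi\hbeta\in C,\ \lambda WS\in C')\ge\Prob(U\in C)\,\Prob(U\in C').
\end{equation}
For $B\subset\N_J$, let $\mathcal E_B$ be the event that $\|S_{(j)}\|_{\alpha^*}<1$ for all $j\in B$. On $\mathcal E_B$, every solution vanishes on the groups in $B$, and
\begin{equation}\label{eq:select}
\Prob(\mathcal E_B)\ge\Prob\{\|U_{(j)}\|_{\alpha^*}\le\lambda w_j\text{ for all }j\in B\}\ge\prod_{j\in B}\Prob\{\|U_{(j)}\|_{\alpha^*}\le\lambda w_j\}.
\end{equation}
\end{corollary}

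The middle term of \eqref{eq:select} is the probability that zero solves the block Lasso fitted on the groups in $B$ alone. Therefore the other groups, however many and however correlated, cannot increase the chance of a false selection in $B$. Both inequalities in \eqref{eq:select} are equalities when the groups are mutually orthogonal.

\subsection{Group score statistics}\label{sec:score}

Let $R_{-B}(y)$ be the residual of \eqref{eq:lasso} fitted without the groups in $B$. Let $P_j$ be the orthogonal projection onto the column space of $X_{(j)}$, of dimension $r_j\ge1$. The vector $T_j=P_jR_{-\{j\}}(y)$ is the part of the response that group $j$ can explain after the other groups have been fitted.

\begin{corollary}\label{cor:score}
Let $t_j>0$, $\pi=\prod_j\Prob(\chi^2_{r_j}\le t_j^2)$ and $\kappa=\sqrt{2\log(1/\pi)}$. If $\beta_0=0$, then $\Prob\{\|T_j\|\le\sigma t_j\text{ for all }j\}\ge\pi$. For every $\beta_0\in\R^p$,
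\[
\Prob\{\|T_j-\E T_j\|\le\sigma(t_j+\kappa)\text{ for all }j\}\ge\pi .
\]
\end{corollary}

The correction $\kappa$ is smallest in the far tail, where simulation is most costly. For instance, $\kappa<0.0015$ when $1-\pi=10^{-6}$. In a parametric bootstrap, the only quantities left to simulate are the means $\E T_j$, which involve no rare event.

\subsection{A de-biased estimator}

Given a nonrandom $p\times p$ matrix $\hat\Theta$, the de-biased block Lasso is $\hat b=\hbeta+\lambda\hat\Theta WS$. Let $A_j$ consist of the rows of $\hat\Theta X^\T/n$ in group $j$, so that
\begin{equation}\label{eq:db}
\hat b_{(j)}=A_jy+(\hbeta_{(j)}-A_jX\hbeta).
\end{equation}
The usual normal approximation replaces $\hat b_{(j)}-\beta_{0(j)}$ by $A_j\veps$. Let $G(\beta)$ be the set of nonzero groups of $\beta$.

\begin{corollary}\label{cor:db}
Suppose that \eqref{eq:lasso} has a unique solution for every $y$ and that each $A_j$ has full row rank. Let $s\ge1$ and $\tau_j\ge0$ satisfy
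\begin{equation}\label{eq:tau}
\|(A_jA_j^\T)^{-1/2}(\beta_{(j)}-A_jX\beta)\|\le\tau_j\|X\beta\|\qquad\text{whenever }|G(\beta)|\le2s .
\end{equation}
Then, for every $\beta_0$ and all closed symmetric convex sets $C_j$, there is a nonrandom $b^*\in\R^p$ such that
\[
\Prob\{\hat b_{(j)}-b^*_{(j)}\in(1+\tau_j)C_j\text{ for all }j\}\ge\prod_j\Prob(A_j\veps\in C_j)-\Prob\{|G(\hbeta)|>s\}.
\]
If $\beta_0=0$, one may take $b^*=0$.
\end{corollary}

Sufficient conditions for uniqueness are given by \citet{ZM17}.

\section{Discussions}

\subsection{Other error distributions}

A composition of odd contractions is an odd contraction. Hence Theorem~\ref{thm:main} remains true, with the same $\pi$, when $Z$ is replaced by its image under an odd contraction. One example is a vector of independent uniform variables, obtained by applying $z\mapsto\int_0^ze^{-s^2/2}ds$ to each coordinate. Another is any even density $e^{-\psi}$ with $\psi(z)-\|z\|^2/2$ convex. Indeed, \citet{Caf00} proved that the optimal transport map from $\gamma$ to such a law is a contraction, and this map is odd by uniqueness.

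\subsection{Concluding remarks}

Among all odd contractions of a normal vector, independent orthogonal projections are least favorable for simultaneous symmetric convex acceptance regions. The resulting bounds are one-sided and can be conservative, so they complement exact calculation by estimator augmentation. When $\beta_0\ne0$, they control the fluctuation of a statistic around a nonrandom center. A confidence region for $\beta_0$ needs a bound on the bias as well, which we do not provide.

For a single Euclidean ball, Gromov's theorem says more than ours in two respects. It concerns neighborhoods of fibers of maps that are merely continuous, and it supplies one center for all radii. We do not know whether the centers in Theorem~\ref{thm:main}(b) can be chosen independently of the sets when the bound on their location is dropped.

\appendix
\section*{\hfil Appendix\hfil}
\section{Proofs of the Lemmas}\label{app:A}

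\subsection{Auxiliary results}

Suppose that a probability density $e^{-\psi}$ satisfies $0\prec B_0\preceq\nabla^2\psi\preceq B_1$ for fixed matrices $B_0$ and $B_1$. Then its covariance matrix $\Sigma$ satisfies
\begin{equation}\label{eq:cov}
B_0\preceq\Sigma^{-1}\preceq B_1 .
\end{equation}
The first bound is the variance inequality of \citet{BL76} applied to linear functions. The second is the Cram\'er--Rao bound for a location family.

\begin{lemma}\label{lm:det}
Let $B\in\R^{m\times n}$ have row blocks $B_j\in\R^{m_j\times n}$, and let $q\succeq0$ be block diagonal with blocks $q_j$. Then
\[
\det(\Id_n+B^\T qB)\le\det(\Id_m+q)\prod_j\dil(B_j)^2 .
\]
\end{lemma}

\begin{proof}
The left side equals $\det(\Id_m+q^{1/2}BB^\T q^{1/2})$. By Fischer's inequality, this is at most $\prod_j\det(\Id+q_j^{1/2}B_jB_j^\T q_j^{1/2})$. Form $D_j$ from $B_jB_j^\T$ by raising each eigenvalue below one to one. Then $D_j\succeq B_jB_j^\T$, $D_j\succeq\Id$ and $\det D_j=\dil(B_j)^2$. The $j$th factor is thus at most
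\[
\det(\Id+q_j^{1/2}D_jq_j^{1/2})=\det D_j\,\det(D_j^{-1}+q_j)\le\dil(B_j)^2\det(\Id+q_j).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lm:center}}

Let $\eta_\nu$ be the probability density proportional to $h(w)\phi_m(w-\nu;1/\rho)$, with mean $\mu_\nu$ and covariance $\Sigma_\nu$. The Hessian of $-\log\eta_\nu$ lies between $Q+(\rho+a_0)\Id$ and $Q+(\rho+a_1)\Id$. By \eqref{eq:cov}, so does $\Sigma_\nu^{-1}$. Differentiating \eqref{eq:hL} gives $\nabla L(\nu)=\rho(\mu_\nu-\nu)$ and
\[
\nabla^2L(\nu)=\rho^2\Sigma_\nu-\rho\Id\preceq-\frac{a_0\rho}{a_0+\rho}\Id\preceq-\frac{a_0}{1+a_0}\Id .
\]
So $L$ has a unique maximizer $\mu$, the density $\eta=\eta_\mu$ has mean $\mu$, and \eqref{eq:Lambda} holds. Since $\eta$ is a product over the blocks, $\Sigma$ and $\Lambda$ are block diagonal. \qed

\subsection{Bounds on the kernel}

Fix a state. Put $\psi=\ell-\log h$, and let $\mu+Y$ have density $\eta$. Then $\E Y=0$ and $\E\|Y\|^2\le m/\rho$. From $\int\nabla\eta=0$ we get $\E\nabla\psi(\mu+Y)=-\rho\,\E Y=0$. Also,
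\[
\nabla\psi(\mu+Y)-\nabla\psi(\mu)=QY+\nabla V(\mu-c+Y)-\nabla V(\mu-c).
\]
Taking expectations gives $\|\nabla\psi(\mu)\|\le a_1\E\|Y\|\le a_1\sqrt{m/\rho}$. By Taylor's formula, for $e\in\R^m$,
\begin{equation}\label{eq:psi}
\begin{gathered}
\psi(\mu+e)=\psi(\mu)+\tfrac12e^\T Qe+\operatorname{rem}(e),\\
\tfrac{a_0}2\|e\|^2-a_1\sqrt{m/\rho}\,\|e\|\le\operatorname{rem}(e)\le\tfrac{a_1}2\|e\|^2+a_1\sqrt{m/\rho}\,\|e\| .
\end{gathered}
\end{equation}
Let $Z'$ be standard normal in $\R^m$. The definition of $\ell$ says that
\begin{equation}\label{eq:norm}
\E\exp\{-\psi(\mu+\rho^{-1/2}Z')\}=1 .
\end{equation}
Since $\nabla^2\psi\preceq a_1\rho\Id$, Jensen's inequality gives
$0\le\E\psi(\mu+\rho^{-1/2}Z')\le\psi(\mu)+a_1m/2$.

Now suppose that $\rho\le\rho_*$. Here and in Appendix~\ref{app:expand}, the constants in $O(\cdot)$ depend only on $n$, $m$, $a_0$, $a_1$, $\rho_*$ and $\sup\cD$. The lower bounds on $\psi(\mu)$ and $\operatorname{rem}$ show that
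$K_\omega(z,w)=O(\exp\{-\frac12\|z-x\|^2-\frac{a_0}4\|w-\mu\|^2\})$.
As $\Lambda\preceq a_1\rho_*\Id$, we also have $\|\zeta\|=O(\|z-x\|+\|w-\mu\|)$. Therefore
\begin{equation}\label{eq:env}
(1+\|\zeta\|)^6e^{\|\zeta\|}K_\omega(z,w)=O\big(\exp\{-\tfrac14\|z-x\|^2-\tfrac{a_0}8\|w-\mu\|^2\}\big).
\end{equation}

\subsection{Proof of Lemma~\ref{lm:expand}}\label{app:expand}

The bound \eqref{eq:far} follows at once from \eqref{eq:env}. For the other two claims, mark the quantities of the new state $\omega'=\omega[t,v]$ by a prime. Let $\zeta=(\zeta_1,\zeta_2)$ be the coordinates of the old state. By \eqref{eq:move},
\begin{equation}\label{eq:zpart}
\frac{\phi_n(z-x';1/\rho')}{\phi_n(z-x;1/\rho)}=(1+t)^{n/2}\exp\Big\{v_1^\T\zeta_1-\frac t2\|\zeta_1\|^2-\frac{\|v_1\|^2}{2(1+t)}\Big\}.
\end{equation}
Moreover, $h'$ is a constant multiple of $h\exp(v_2^\T\zeta_2-t\|\zeta_2\|^2/2)$. Hence
\begin{equation}\label{eq:wpart}
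e^{-\ell'}h'=e^{-\ell}h\,\exp\Big\{v_2^\T\zeta_2-\frac t2\|\zeta_2\|^2-\max_{e\in\R^m}\Pi(e)\Big\},
\end{equation}
where
\[
\Pi(e)=\log\int\exp\Big\{-\ell+v_2^\T\zeta_2-\frac t2\|\zeta_2\|^2\Big\}h(w)\,\phi_m(w-\mu-e;1/\rho')\,dw .
\]
Up to an additive constant, $\Pi(e)$ is the function $L$ of the new state evaluated at $\mu+e$. So $\nabla^2\Pi\preceq-\frac{a_0}{1+a_0}\Id$, and the maximizer of $\Pi$ is $\mu'-\mu$.

We now compute the maximum. Since $\Lambda+\rho\Id=\Sigma^{-1}$,
\[
\Pi(e)=\frac m2\log(1+t)+\Gamma(\Lambda^{1/2}v_2+\rho'e,\,t)-\frac{\rho'}2\|e\|^2,
\]
where $\Gamma(\tau,t)=\log\E\exp\{\tau^\T Y-tY^\T\Sigma^{-1}Y/2\}$. For $t\in[0,1]$, this expectation is at least $e^{-m/2}$ by Jensen's inequality. By \eqref{eq:cov}, every exponential tilt of $\eta$ has covariance at most $\Id$, so $\E\exp(\tau^\T Y)\le\exp(\|\tau\|^2/2)$. Also $\Sigma^{-1}\preceq(1+a_1)\rho_*\Id$. It follows that the partial derivatives of $\Gamma$ of order at most three are bounded, uniformly over states, for $t\in[0,1]$ and $\tau$ in any fixed ball. At the origin, $\Gamma=0$, $\nabla_\tau\Gamma=0$, $\nabla_\tau^2\Gamma=\Sigma$ and $\partial_t\Gamma=-m/2$. Thus
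\[
\Gamma(\tau,t)=\tfrac12\tau^\T\Sigma\tau-\tfrac12mt+O(\|\tau\|^3+t\|\tau\|+t^2),\qquad\nabla_\tau\Gamma(\tau,t)=O(\|\tau\|+t).
\]
In particular, $\nabla\Pi(0)=O(\|v\|+t)$. Strong concavity then gives $\|\mu'-\mu\|=O(\|v\|+t)$. This proves \eqref{eq:drift} and shows that the maximizer is $O(\delta)$. For $e=O(\delta)$,
\[
\Pi(e)=\tfrac12(\Lambda^{1/2}v_2+\rho e)^\T\Sigma(\Lambda^{1/2}v_2+\rho e)-\tfrac\rho2\|e\|^2+O(\delta^3).
\]
The quadratic on the right is strictly concave, because $\rho\Sigma\prec\Id$. Its stationary point solves $\Lambda^{1/2}v_2+\rho e=\Sigma^{-1}e$, so it is $e=\Lambda^{-1/2}v_2=O(\delta)$. Its value there is $e^\T\Lambda e/2=\|v_2\|^2/2$. Hence $\max\Pi=\|v_2\|^2/2+O(\delta^3)$.

Multiplying \eqref{eq:zpart} and \eqref{eq:wpart}, we obtain $K_{\omega'}=K_\omega\exp(s)$, where
\[
s=v^\T\zeta-\tfrac12\|v\|^2+\tfrac t2(n-\|\zeta\|^2)+O(\delta^3)
\]
and the error term does not depend on $(z,w)$. We have $|s|=O(\delta(1+\|\zeta\|)^2)$ and $s\le\|\zeta\|+O(1)$. The inequality $|\exp(s)-1-s-s^2/2|\le|s|^3\exp(\max\{s,0\})$ now gives
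\[
\exp(s)=1+v^\T\zeta+\tfrac12v^\T(\zeta\zeta^\T-\Id)v+\tfrac t2(n-\|\zeta\|^2)+O\big(\delta^3(1+\|\zeta\|)^6e^{\|\zeta\|}\big).
\]
Apply $\cI_\omega$ to both sides and bound the remainder by \eqref{eq:env}. This proves \eqref{eq:expand}. \qed

\subsection{Proof of Lemma~\ref{lm:deform}}

By \eqref{eq:far}, $|d|$ is bounded by some $\bar d<\infty$ on the states with $\rho\le\rho_*$. Put $M_1=\max\{1,2n\bar d/\epsilon\}$ and $\delta=(M_1t)^{1/2}$. Take $N$ so large that $\delta\le1$. Given the family $\omega_i$, we construct $v_i$. Below, $\xi$, $H$ and $d$ are evaluated at $\omega_i(u)$, so they are Lipschitz functions of $u$.

Let $\cM_0=\{u\in\cM:d(u)\ge\epsilon\}$, a compact set. Let $A(u)$ be the positive part of the symmetric matrix $-H(u)-(\epsilon/n)\Id$. It is Lipschitz in $u$, because taking the positive part is the projection onto the positive semidefinite cone in the Frobenius norm. Every unit vector $e$ in the range of $A(u)$ satisfies $e^\T H(u)e\le-\epsilon/n$. For $u\in\cM_0$, Lemma~\ref{lm:count} shows that $A(u)$ has at least $m+1$ eigenvalues that are at least $\epsilon/n$.

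We claim that there is a matrix $E\in\R^{(n+m)\times(m+1)}$ with $\|E\|\le\delta^2$ such that
\[
f_E(u):=A(u)\{\xi(u)+Eu\}\ne0\qquad\text{for all }u\in\cM_0 .
\]
To see this, let $E$ have independent standard normal entries. For fixed $u\in\cM_0$, the vector $Eu$ is standard normal. Projecting onto $m+1$ leading eigenvectors of $A(u)$ gives $\Prob\{\|f_E(u)\|\le r\}\le M_2r^{m+1}$, with $M_2$ independent of $u$ and $r$. On the event $\{\|E\|\le\delta^2\}$, the map $f_E$ has a nonrandom Lipschitz bound $M_3$. For $0<r<1$, the set $\cM_0\subset\Sph^m$ contains an $r$-net with at most $M_4r^{-m}$ points. If $\|E\|\le\delta^2$ and $f_E$ has a zero in $\cM_0$, then $\|f_E\|\le M_3r$ at some point of the net. This has probability at most $M_2M_3^{m+1}M_4r$, which tends to zero with $r$. Since $\Prob(\|E\|\le\delta^2)>0$, the claim follows.

Fix such an $E$. For $u\in\cM_0$, put $e(u)=-f_E(u)/\|f_E(u)\|$. This map is Lipschitz, as $\|f_E\|$ is bounded away from zero on $\cM_0$. Since $A\succeq0$, we have $(\xi+Eu)^\T e\le0$. Therefore
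\begin{equation}\label{eq:dir}
\xi^\T e\le\delta^2,\qquad e^\T He\le-\epsilon/n .
\end{equation}
Let $\chi(u)=\min\{1,\max\{d(u)/\epsilon-1,0\}\}$. Define $v_i=\delta\chi e$ on $\cM_0$ and $v_i=0$ elsewhere. The function $\chi$ is Lipschitz and vanishes outside $\cM_0$. Hence $v_i$ is Lipschitz on $\cM$, and so is $\omega_{i+1}$. Property (ii) holds by construction.

By \eqref{eq:expand} and \eqref{eq:dir},
\[
\Phi(\omega_{i+1}(u))-\Phi(\omega_i(u))\le td-\frac{\epsilon}{2n}M_1t\chi^2+(M+1)\delta^3 .
\]
If $d\ge2\epsilon$, then $\chi=1$, and the first two terms have a nonpositive sum by the choice of $M_1$. If $d<2\epsilon$, their sum is at most $2\epsilon t$. The total increase over $N$ steps is thus at most $N\{2\epsilon t+(M+1)(M_1t)^{3/2}\}$. The constants $M$ and $M_1$ do not depend on $N$, so this bound tends to $2\epsilon\log\rho_*$. This proves (i) for large $N$.

Finally, suppose that $F$ is odd, $g$ is even and $\omega_i$ is antipodal. Then $A$, $\chi$ and $\Lambda$ are even in $u$, while $\xi$, $\mu$ and $Eu$ are odd. So $v_i$ is odd, and \eqref{eq:move} shows that $\omega_{i+1}$ is antipodal. This proves (iii). \qed

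\subsection{Proof of Lemma~\ref{lm:end}}

Suppose that the lemma fails. Then there is a sequence of states with $\rho\to\infty$, $\mu=F(x)$ and $\Phi<1-\Delta$. The matrices $Q/\rho$ and $\nabla F(x)$ are bounded. After passing to a subsequence, they converge to a block diagonal $q\succeq0$ and to a matrix $B$ with row blocks $B_j$.

By \eqref{eq:psi}, $\psi(\mu+\rho^{-1/2}s)-\psi(\mu)\to s^\T qs/2$ uniformly for $s$ in compact sets. This difference is also at least $-a_1\sqrt m\,\|s\|$. Dominated convergence in \eqref{eq:norm} therefore gives $\exp\{-\psi(\mu)\}\to\det(\Id+q)^{1/2}$.

Because $F$ has bounded second derivatives, for each $z$ we have
\[
\rho^{1/2}\{F(x+\rho^{-1/2}z)-\mu\}\to Bz,\qquad \cD(x+\rho^{-1/2}z)\to\prod_j\dil(B_j).
\]
Now $\Phi=\E[\cD(x+\rho^{-1/2}Z)\exp\{-\psi(F(x+\rho^{-1/2}Z))\}]$. By Fatou's lemma and Lemma~\ref{lm:det},
\[
\liminf\Phi\ge\frac{\det(\Id+q)^{1/2}\prod_j\dil(B_j)}{\det(\Id+B^\T qB)^{1/2}}\ge1,
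\]
a contradiction. \qed

\section{Remaining Proofs}

\subsection{Proof of Proposition~\ref{prop:reg}(b)}\label{app:b}

Suppose that for every $c$ there is $\theta$ with $I(c,\theta)<\pi_0$. The function $I$ is continuous, and it is convex in $\theta$. Since $g$ vanishes at infinity, $I(c,0)\to0$ as $\|c\|\to\infty$. So $\R^m$ is covered by the exterior of a ball, on which $I(\cdot,0)<\pi_0$, and by finitely many bounded open sets, on each of which $I(\cdot,\theta)<\pi_0$ for one fixed $\theta$. A smooth partition of unity yields a smooth, compactly supported map $\theta(c)$ with $I(c,\theta(c))<\pi_0$ for all $c$. By continuity and decay at infinity, there is $\Delta>0$ with
\[
\sup_cI(c,\theta(c))\le(1-3\Delta)\pi_0 .
\]
For the state $(1,0,c,0,\theta)$, the hypothesis on $\pi_0$ gives $e^\ell\ge e^{L(c)}\ge\pi_0e^{\theta^\T c}$. Hence $\Phi\le I(c,\theta)/\pi_0$ at this state.

Take $\rho_*$ from Lemma~\ref{lm:end}, $\epsilon=\Delta/(3\log\rho_*)$, and $M$ from Lemma~\ref{lm:expand}. By \eqref{eq:far} and dominated convergence, there is $r_1$ such that $d\le\epsilon$ whenever $\rho\le\rho_*$, $x=0$ and $\|\mu\|\ge r_1$. Put $r_2=\|\mu(\omega_\circ)\|+M\rho_*$. Choose $r>r_1+r_2+\|F(0)\|$ so large that $\theta(c)=0$ for $\|c\|\ge r$.

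The map $c(u)=r(u_1,\ldots,u_m)$ is a homeomorphism from the hemisphere onto the ball of radius $r$. Apply Lemma~\ref{lm:deform} to the family
\[
\omega_0(u)=\big(1,\,0,\,c(u),\,0,\,\theta(c(u))\big).
\]
The final family has precision $\rho_*$ and satisfies $\Phi\le1-2\Delta$.

Consider a point $u$ with $\|c(u)\|=r$. Initially $x=0$ and $\mu=c+\mu(\omega_\circ)$. Suppose that $v_0(u)=\cdots=v_{i-1}(u)=0$, where $i\le N$. Since $Nt\le(1+t)^N=\rho_*$, the bound \eqref{eq:drift} shows that $\omega_i(u)$ has $x=0$ and $\|\mu-c\|\le r_2$. Thus $\|\mu\|\ge r_1$ and $d\le\epsilon$, which forces $v_i(u)=0$ if $i<N$. By induction, the final family satisfies
\[
c^\T\{\mu-F(x)\}\ge r(r-r_2-\|F(0)\|)>0\qquad\text{when }\|c\|=r .
\]
By Brouwer's theorem, a continuous vector field on a ball that points strictly outward on the boundary has a zero. So $\mu=F(x)$ for some member of the final family. This contradicts Lemma~\ref{lm:end}. \qed

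\subsection{Proof of Theorem~\ref{thm:fun}}\label{app:approx}

The function $V=-\log g$ is convex, lower semicontinuous, nonnegative and not identically infinite. For $k\ge1$, let
\[
\underline V_k(w)=\inf_{w'}\{V(w')+\tfrac k2\|w-w'\|^2\}
\]
be its Moreau envelope. It is convex and nonnegative, has a $k$-Lipschitz gradient, is a sum over the blocks, and increases pointwise to $V$. With $Z'$ standard normal in $\R^m$, define
\[
g^{(k)}(w)=\exp\{-\E\underline V_k(w+Z'/k)-\|w\|^2/k\},\qquad F^{(k)}(z)=\E F(z+Z/k).
\]
The pair $(F^{(k)},g^{(k)})$ satisfies Assumption~\ref{as:reg}. It inherits the oddness of $F$ and the evenness of $g$ when these hold. Convexity and the gradient bound give
\begin{equation}\label{eq:sandwich}
g(w)\exp\{-(m/2+\|w\|^2)/k\}\le g^{(k)}(w)\le\exp\{-\underline V_k(w)\}\le1 .
\end{equation}
The functions $\underline V_k$ are continuous and increase to $V$. So the upper bound implies that $\limsup g^{(k)}(w_k)\le g(w)$ whenever $w_k\to w$. Furthermore, $F^{(k)}\to F$ uniformly, and $\nabla F^{(k)}\to\nabla F$ almost everywhere with a uniform bound. The corresponding factors $\cD^{(k)}$ are therefore uniformly bounded and converge to $\cD$ almost everywhere.

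Let $Y$ have law $g\,d\gamma/\pi$, which has mean zero. The lower bound in \eqref{eq:sandwich} and Jensen's inequality give, for all $\theta$,
\[
\int g^{(k)}(w)e^{\theta^\T w}d\gamma(w)\ge\pi_k:=\pi\exp\{-(m/2+\E\|Y\|^2)/k\},
\]
and $\pi_k\uparrow\pi$. In case (a), Proposition~\ref{prop:reg}(a) gives $\E[\cD^{(k)}(Z)g^{(k)}(F^{(k)}(Z))]\ge\pi_k$. The claim follows from the reverse Fatou lemma.

In case (b), Proposition~\ref{prop:reg}(b) gives $c_k$ such that
\[
\E\big[\cD^{(k)}(Z)\,g^{(k)}(F^{(k)}(Z)-c_k)\,e^{\theta^\T(F^{(k)}(Z)-c_k)}\big]\ge\pi_k\qquad\text{for all }\theta .
\]
If $c_k\ne0$, the choice $\theta=c_k/\|c_k\|$ gives $\pi_1e^{\|c_k\|}\le\E[\cD^{(k)}(Z)e^{\|F^{(k)}(Z)\|}]$. The right side is bounded in $k$, so a subsequence of $c_k$ converges to some $c$. For fixed $\theta$, the integrands are dominated by a constant multiple of $\exp(\|\theta\|\,\|F(Z)\|)$, which is integrable. The reverse Fatou lemma gives \eqref{eq:I}. \qed

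\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Apply Theorem~\ref{thm:fun} with $g_j$ the indicator of $C_j$. Here $\cD=1$. This gives (a), and with $\theta=0$ and $c_j=c_{(j)}$ it gives the probability bound in (b).

To locate $c_j$, recall that $\log\E\exp\{f(Z)-\E f(Z)\}\le a^2/2$ for every $a$-Lipschitz real function $f$ \citep[Theorem~5.5]{BLM13}. In \eqref{eq:I}, take $\theta_{(j)}=c_j-\E F_j(Z)$ and set the other blocks to zero. Since $g\le1$,
\[
\pi\le\E\exp\{\theta_{(j)}^\T(F_j(Z)-c_j)\}\le\exp\{-\|c_j-\E F_j(Z)\|^2/2\}. \qquad\qed
\]

\subsection{Proofs for Section~\ref{sec:app}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:null}]
By Lemma~\ref{lm:kkt}, $F_1(z)=z-R(\sigma z)/\sigma$ and $F_2(z)=R(\sigma z)/\sigma$ are odd contractions. The linear map $\sigma X^\T/n$ sends $F_1(Z)$, $F_2(Z)$ and $Z$ to $\Psi\hbeta$, $\lambda WS$ and $U$, respectively. Applying Theorem~\ref{thm:main}(a) to the preimages of $C$ and $C'$ under this map gives \eqref{eq:aug}.

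The last condition in \eqref{eq:kkt} shows that $\|S_{(j)}\|_{\alpha^*}<1$ forces $\hbeta_{(j)}=0$. Let $\cK_B$ be defined like $\cK$, using only the constraints with $j\in B$, and let $0<a<1$. The vector $R_{-B}(y)$ is the projection of $y$ onto the set defined by the remaining constraints. If it lies in $a\cK_B$, then it lies in $\cK$ and so equals $R(y)$. In that case $\mathcal E_B$ occurs. Theorem~\ref{thm:main}(a) therefore gives
\[
\Prob(\mathcal E_B)\ge\Prob\{R_{-B}(\veps)\in a\cK_B\}\ge\Prob(\veps\in a\cK_B).
\]
Let $a\uparrow1$. The convex set $\cK_B$ contains a neighborhood of zero and its boundary has measure zero, so we obtain the first inequality in \eqref{eq:select}. The second is Theorem~\ref{thm:main}(a) with identity maps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
Let the columns of $O_j$ be an orthonormal basis of the column space of $X_{(j)}$. Then $F_j(z)=O_j^\T R_{-\{j\}}(X\beta_0+\sigma z)/\sigma$ is a contraction, which is odd if $\beta_0=0$, and $T_j=\sigma O_jF_j(Z)$. Apply Theorem~\ref{thm:main} with $C_j$ the ball of radius $t_j$, and use the triangle inequality.
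\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:db}]
We may assume that the product on the right side is positive. By uniqueness, $\hbeta$ and $\hat b$ are odd functions of $y$. So the set $\mathcal Y=\{y:|G(\hbeta(y))|\le s\}$ is symmetric. Put $B_j=(A_jA_j^\T)^{-1/2}$, so that $\|B_jA_j\|=1$. For $y,y'\in\mathcal Y$, the vector $\hbeta(y)-\hbeta(y')$ has at most $2s$ nonzero groups. By \eqref{eq:db}, \eqref{eq:tau} and Lemma~\ref{lm:kkt}, the map $y\mapsto B_j\hat b_{(j)}/(1+\tau_j)$ is therefore a contraction on $\mathcal Y$.

By Kirszbraun's theorem, it extends to a contraction on $\R^n$. The odd part $f_j$ of the extension is a contraction with the same values on $\mathcal Y$. Apply Theorem~\ref{thm:main} to $F_j(z)=f_j(X\beta_0+\sigma z)/\sigma$ and the sets $B_jC_j/\sigma$, whose Gaussian measures are $\Prob(A_j\veps\in C_j)$. If $\beta_0=0$, part (a) applies and we take $c_j=0$. Set $b^*_{(j)}=\sigma(1+\tau_j)B_j^{-1}c_j$ and subtract $\Prob(y\notin\mathcal Y)$.
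\end{proof}

\end{document}
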